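\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Counting conservation laws in unknown quantum dynamics with near-optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an algorithm that counts the conserved sums of local observables in unknown $N$-qubit dynamics, at resolution $\epsilon$, from $\wt{\Or}(N^{5/2}\epsilon^{-2})$ classical shadows. This improves the $\wt{\Or}(N^{3}\epsilon^{-2})$ bound of Zhan, Elben, Huang and Tong. It uses the same experiment and assumes nothing about correlations. The algorithm extends to continuous time and to arbitrary ensembles of initial states. We prove that the exponent $5/2$ is optimal, even for adaptive protocols with quantum memory, and we determine the optimal dependence on the strength of correlations up to logarithms. We also prove that identifying the conserved quantities requires $\Omega(N^3\epsilon^{-2})$ samples in the worst case. Counting conservation laws is therefore polynomially cheaper than finding them.
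\end{abstract}

\maketitle

\section{Introduction}

The number of local conservation laws is a basic characteristic of a quantum many-body system. A chaotic system has a few, while a gauge theory or a localized spin chain has extensively many exact or approximate ones. It is natural to ask how many experiments are needed to obtain this number when the dynamics is unknown.

Zhan, Elben, Huang and Tong~\cite{ZEHT} gave a general rigorous answer. They use classical shadows~\cite{HKP} to estimate a matrix $W$ that records how local Pauli expectation values vary in time, and they count its singular values below a threshold $\epsilon$. Their main theorem bounds the number of conserved quantities with $\wt{\Or}(N^3\epsilon^{-2})$ samples, or with $\wt{\Or}(N^2\epsilon^{-2})$ samples if the correlation length is constant. More generally, their proof gives $\wt{\Or}(N^2\kappa\epsilon^{-2})$, where $\kappa=\Or(N)$ bounds the covariance of one shadow snapshot. That proof treats the shot noise as Gaussian.

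In this work we show that the sample complexity of counting is $N^2\sqrt{\kappa}\,\epsilon^{-2}$, up to logarithmic factors. The upper bound holds for the actual shot noise and for any closed or open dynamics. The lower bound holds for every protocol with black-box access to the evolution. The improvement cannot come from a better estimate of $W$: we prove that learning the conserved subspace, which such an estimate would provide, requires $\Omega(N^2\kappa\epsilon^{-2})$ samples. Our algorithm instead computes the count from the signature of a small Schur complement, which can be estimated without bias.

The null-space description of conservation laws appears in Ref.~\cite{Bentsen}, and local integrals of motion were measured in Ref.~\cite{Shtanko}. Among later works, Ref.~\cite{CCH} proves an inverse-polynomial gap for a related data matrix and uses it to learn random local Hamiltonians. Ref.~\cite{Hayashi} studies the estimation of shadow covariance matrices, and Refs.~\cite{Holt,Epperly} learn symmetry groups through hidden subgroup problems. To our knowledge, the bound of Ref.~\cite{ZEHT} was still the best one for counting in arbitrary dynamics, and no matching lower bound was known.

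Several of our ideas have classical origins. In regression, a residual variance can be cheaper to estimate than the coefficients~\cite{Dicker,KV}, and sample splitting is a standard way to handle noise of unknown variance (see, e.g., Ref.~\cite{Bao}). Our treatment of large ensembles adapts iterated leverage score sampling~\cite{Koutis,CLMMPS,CMM} to columns that are seen only through noise. The hard instance for counting is a noisy version of Forrelation~\cite{AA,Tal} with a hidden direction. Stochastic calculus was applied to Forrelation in Refs.~\cite{RT,Wu}.

\section{Algorithm Description}
\label{sec:alg}

Let $P_1,\dots,P_{N_P}$ be the non-identity Pauli operators supported on $k=\Or(1)$ adjacent qubits, so that $N_P=\Theta(N)$. An initial state $\rho$ evolves to $\rho(t)$, and $x(\rho,t)\in\RR^{N_P}$ has entries $\tr[P_i\rho(t)]$. Initial states come from a distribution $\mathcal D$, and a state that has been drawn can be prepared repeatedly. Times come from a distribution $\mathcal T$. Define
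\begin{equation}
G=\EE_{\rho\sim\mathcal D}\Cov_{t\sim\mathcal T}[x(\rho,t)].
\end{equation}
Then $c^\top Gc$ is the mean temporal variance of the expectation value of $\sum_ic_iP_i$.

For a positive semidefinite matrix $M$, let $D_M(s)$ be the number of its eigenvalues that are at most $s^2$. Every conserved quantity lies in $\ker G$, so their number $N_c$ is at most $D_G(0)$. If the evolution is continuous and $\mathcal T$ is uniform on $[0,T]$, then $\ker G$ consists exactly of the observables conserved throughout $[0,T]$ for almost every $\rho$.

The setting of Ref.~\cite{ZEHT}, which we call a \emph{grid}, has $\mathcal D$ uniform on $N_I$ states and $\mathcal T$ uniform on $N_T$ times. Let $X$ be the matrix with columns $x(\rho,t)$, and let $\Pi$ be the orthogonal projector that subtracts the time average for each initial state. The data matrix is $W=X\Pi$, and
\begin{equation}
\label{eq:grid}
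WW^\top=N_TN_I\,G .
\end{equation}
A threshold $\epsilon$ for $W$ thus corresponds to the threshold $\eta=\epsilon/\sqrt{N_TN_I}$ for $G$.

\vspace{1em}
\noindent\textbf{Classical shadows.}
One sample consists of measuring every qubit of $\rho(t)$ in a random Pauli basis. It yields a snapshot $\hat x$ with mean $x(\rho,t)$, which satisfies $|\hat x_i|\le3^k$ and $\EE\hat x_i^2\le3^k$~\cite{HKP}. We let $\kappa\ge1$ be a known bound
\begin{equation}
\Cov[\hat x]\preceq\kappa I
\end{equation}
for all states and times considered. The choice $\kappa=3^kN_P$ is always valid. With correlation length $\xi\ge1$ on a $D$-dimensional lattice one can take $\kappa=\Or(\xi^D)$~\cite{ZEHT}.

\vspace{1em}
\noindent\textbf{Counting conservation laws.}
The noise in a snapshot has total variance $\Or(N)$, so it can be large in only a few directions. We treat those directions separately. Rescale so that $\epsilon=1$, and split the data into five independent batches. Let $\nu(\cdot)$ denote the number of nonpositive eigenvalues of a symmetric matrix.
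\begin{enumerate}
\item Use two batches to estimate the noise covariance. Split $\RR^{N_P}$ into a \emph{noisy} subspace, where the estimate exceeds a threshold, and its \emph{quiet} complement.
\item Use the third batch to estimate the quiet rows of $W$. Move each singular value in $(0.9,1.1)$ to a nearest endpoint of that interval, and call the result $A$. Put $K=(I-A^\top A)^{-1}$.
\item Use the last two batches to obtain independent estimates $\hat B,\hat B'$ of the noisy rows, and form
\begin{equation}
\label{eq:Fhat}
\hat F=\tfrac12\big(\hat BK\hat B'^\top+\hat B'K\hat B^\top\big)-I.
\end{equation}
\item Output $\hat D=\nu(AA^\top-I)+\nu(\hat F)$.
\end{enumerate}
The errors in $\hat B$ and $\hat B'$ may be much larger than $\epsilon$. This is tolerable because neither error is ever multiplied by itself.

\vspace{1em}
\noindent\textbf{Continuous time and large ensembles.}
For general $\mathcal D$ and $\mathcal T$, we draw many triples $(\rho,t,t')$ and use the differences $x(\rho,t)-x(\rho,t')$ as columns. A few snapshots per column certify that at least half of the columns are nearly redundant. Each of these is either deleted or doubled in weight, at random. After logarithmically many rounds only $\wt{\Or}(N_P)$ columns remain, and we apply the four steps above to them.

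\section{Rigorous Guarantees}

The inequality $N_c\le\hat D$ alone is satisfied by $\hat D=N_P$, so a count must also be bounded from above. The proof in Ref.~\cite{ZEHT} ensures $\|\hat W-W\|\le\epsilon$, which gives $D_{WW^\top}(0)\le\hat D\le D_{WW^\top}(2\epsilon)$. We obtain this guarantee with fewer samples. Throughout, $\wt{\Or}$ hides polylogarithmic factors in $N_P/\eta$, and constants may depend on $k$.

\begin{thm}
\label{thm:upper}
For any dynamics, any $\mathcal D$ and $\mathcal T$, and $0<\eta\le1$, $0<\delta\le1/2$, an algorithm using
\begin{equation}
\wt{\Or}\big(N_P\sqrt{\kappa}\,\eta^{-2}\log(\delta^{-1})\big)
\end{equation}
snapshots and polynomial classical time outputs an integer $\hat D$ such that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:sandwich}
N_c\le D_G(\eta/2)\le\hat D\le D_G(2\eta).
\end{equation}
On a grid with $N_TN_I=\Or(N)$ and $\epsilon=\eta\sqrt{N_TN_I}$, the snapshots can be taken nonadaptively, in equal numbers at each grid point. Their total number is $\wt{\Or}(N^2\sqrt\kappa\,\epsilon^{-2}\log(\delta^{-1}))$, which is
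\begin{equation}
\wt{\Or}\big(N^{5/2}\epsilon^{-2}\log(\delta^{-1})\big)
\end{equation}
without any assumption on correlations.
\end{thm}

The proof is in Appendices~\ref{app:count} and~\ref{app:thin}. If $G$ has no eigenvalue in $(0,4\eta^2]$, the output equals $\dim\ker G$. On a large grid with $J=N_TN_I\ge N_P$ points, the cost is $\wt{\Or}(N_PJ\sqrt\kappa\,\epsilon^{-2})$, compared with $\wt{\Or}(J^2\kappa\epsilon^{-2})$ in Ref.~\cite{ZEHT}. There is then a gain even at constant correlation length. In terms of $\eta$, the number of samples does not depend on $T$, on the size of the ensemble, or on the smoothness of the evolution.

We next show that Theorem~\ref{thm:upper} is optimal up to logarithms. A \emph{protocol with $n$ uses} may apply the unknown channel $e^{t\mathcal L}$ at most $n$ times. It may choose each $t\ge0$ adaptively, keep a quantum memory, and perform arbitrary operations between uses. A snapshot costs one use.

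\begin{thm}
\label{thm:lower}
Fix $k\geq1$ and a distribution $\mathcal T$ on $[0,\infty)$ that is not a point mass. Let $N$ be sufficiently large, let $1\le b\le N/(20k)$ be an integer, and let $0<\eta\le1/\log N$. There is a family of Lindbladians on a chain of $N$ qubits, with $\mathcal D$ uniform on $\Theta(N)$ known product states, such that every member has
\begin{enumerate}
\item[(i)] no correlations beyond distance $kb$, and $\kappa=\Or(b)$;
\item[(ii)] $N_c=D_G(0)=D_G(2\eta)$.
\end{enumerate}
Any protocol that outputs $N_c$ with probability at least $2/3$ on every member needs $\Omega(N\sqrt b\,\eta^{-2}/\log^3N)$ uses.
\end{thm}

By (ii), an algorithm satisfying \eqref{eq:sandwich} outputs $N_c$ on this family. Taking $\mathcal T$ uniform on two times gives a grid with $N_TN_I=\Theta(N)$, and the bound becomes $\Omega(N^2\sqrt b\,\epsilon^{-2}/\log^3N)$. The case $b=\Theta(N)$ shows that the exponent $5/2$ is optimal. The case $b=1$ shows that the exponent $2$ of Ref.~\cite{ZEHT} is optimal at constant correlation length. The proof is in Appendices~\ref{app:gauss} and~\ref{app:lower}.

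Finally, the saving does not extend to the conserved quantities themselves.

\begin{thm}
\label{thm:find}
With the parameters of Theorem~\ref{thm:lower}, there is another such family, satisfying (i) and (ii), on which $N_c$ is constant and the following holds. Any protocol that estimates the orthogonal projector onto $\ker G$ to spectral error $1/8$, with probability at least $2/3$, needs $\Omega(Nb\,\eta^{-2})$ uses.
\end{thm}

On the two-time grid this is $\Omega(N^2b\,\epsilon^{-2})$, which is $\Omega(N^3\epsilon^{-2})$ for $b=\Theta(N)$. The singular value decomposition of Ref.~\cite{ZEHT} attains this rate up to logarithms. It is therefore near-optimal for finding conservation laws, although not for counting them. The proof is in Appendix~\ref{app:find}.

\section{An example}

A solvable case shows where the factor $\sqrt N$ comes from. Take $k=1$, trivial dynamics, $N_T=3N$ times, and one initial state, the equal mixture of $|0\cdots0\rangle$ and $|1\cdots1\rangle$. Then $W=0$. A snapshot of the normalized magnetization $N^{-1/2}\sum_iZ_i$ has variance $N+2$.

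With $n$ snapshots per time, the corresponding row of $\hat W$ has expected squared norm $(N+2)(N_T-1)/n$. Bringing this below $\epsilon^2$ takes $n$ of order $N^2\epsilon^{-2}$. In contrast, the inner product of two independent estimates of that row has mean zero and standard deviation $(N+2)\sqrt{N_T-1}/n$. It falls below $\epsilon^2$ once $n$ is of order $N^{3/2}\epsilon^{-2}$.

In general the magnetization may vary in time while some combination of it with quiet observables is conserved. The matrix $K$ in \eqref{eq:Fhat} accounts for all such combinations without determining which one is conserved.

\section{Conclusion and Outlook}

We have determined the worst-case sample complexity of counting local conservation laws, up to logarithms, as a function of system size, resolution and strength of correlations. Without assumptions on correlations it is $N^{5/2}\epsilon^{-2}$, whereas finding the laws costs $N^3\epsilon^{-2}$.

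Our lower bounds use open dynamics with a nonlocal generator and many initial states. We do not know whether they persist for local generators or for a single initial state. For closed systems, coherent control may improve the dependence on $\epsilon$. Our guarantee also measures variation in mean square over time. Deviations at individual times can be checked with the testing procedure of Ref.~\cite{ZEHT}.

\clearpage
\onecolumngrid
\appendix

\begin{center}
{\large\textbf{Supplemental Material}}
\end{center}

Appendix~\ref{app:count} analyzes the four counting steps and proves the nonadaptive part of Theorem~\ref{thm:upper}. Appendix~\ref{app:thin} proves the general part. Appendix~\ref{app:gauss} establishes a lower bound for a Gaussian testing problem, from which Appendix~\ref{app:lower} derives Theorem~\ref{thm:lower}. Appendix~\ref{app:find} proves Theorem~\ref{thm:find}. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for absolute constants that may change between occurrences.

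\section{Counting through a Schur complement}
\label{app:count}

\subsection{Bounds on the shot noise}

Put $m=N_P$ and $R=2(3^k+1)^2m$. We may assume $\kappa\le R$. An \emph{estimate of $W\in\RR^{m\times J}$ with noise level $\sigma$} is a matrix $\hat W=\sum_az_av_a^\top$ with mean $W$. Here the $z_a\in\RR^m$ are independent observed vectors, the $v_a\in\RR^J$ are known, and $\xi_a=z_a-\EE z_a$ satisfies
\begin{equation}
\|\xi_a\|^2\le R,\qquad \EE\,\xi_a\xi_a^\top\preceq\kappa I,\qquad \sum_av_av_a^\top\preceq\sigma^2I.
\end{equation}
Its error is $E=\sum_a\xi_av_a^\top$. On a grid, $n$ snapshots per point give $\sigma^2=1/n$: take $v_a=\Pi e_j/n$ for each snapshot of column $j$.

Fix $\ell\ge\log(1000(m+J))$. In this appendix and the next, an event is \emph{likely} if it fails with probability at most $e^{-2\ell}$. We use the matrix Bernstein inequality~\cite[Theorem 1.6]{Tropp}. Let $M_a$ be independent centered $d_1\times d_2$ matrices with $\|M_a\|\le\Lambda$, and suppose that $\sum_a\EE M_aM_a^\top$ and $\sum_a\EE M_a^\top M_a$ have norm at most $\Delta$. Then $\|\sum_aM_a\|\le\sqrt{2\Delta x}+\Lambda x$ except with probability $(d_1+d_2)e^{-x}$. In particular, if $d_1+d_2\le e^{\ell}$, it is likely that
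\begin{equation}
\label{eq:bern}
\Big\|\sum_aM_a\Big\|\le C\big(\sqrt{\Delta\ell}+\Lambda\ell\big).
\end{equation}

\begin{lem}
\label{lem:noise}
(a) For a fixed matrix $V$ with $J$ rows and at most $m+J$ columns, it is likely that
\[
\|EV\|^2\le C\ell^2\sigma^2\big(\kappa\|V\|_F^2+R\|V\|^2\big).
\]
(b) Let $\hat S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\Lambda$, and let $S=\EE\hat S$. If $h\ge C\ell\Lambda$ with $C$ large enough, it is likely that $0.99(S+hI)\preceq\hat S+hI\preceq1.01(S+hI)$.
\end{lem}

\begin{proof}
(a) The summands $M_a=\xi_av_a^\top V$ have norm at most $\sigma\sqrt R\|V\|$. They satisfy $\sum_a\EE M_aM_a^\top\preceq\kappa\sigma^2\|V\|_F^2I$ and $\sum_a\EE M_a^\top M_a\preceq R\sigma^2V^\top V$. Apply \eqref{eq:bern}.

(b) Conjugate the summands by $(S+hI)^{-1/2}$. They now have norm at most $\Lambda/h$, and their means sum to at most $I$. After centering, both parameters in \eqref{eq:bern} are therefore at most $\Lambda/h$.
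\end{proof}

\subsection{Stability of the signature}

The error in $\hat F$ need not be small in norm, because it grows with the signal. The next lemma shows that it can be absorbed by a small shift of the threshold.

\begin{lem}
\label{lem:inertia}
Let $\wt W=\binom AB$, where $A$ has no singular value in $(0.9,1.1)$. Put $K=(I-A^\top A)^{-1}$, $F=BKB^\top-I$ and $\zeta=1/50$. Suppose that $\hat F$ is symmetric and that, for every $c$,
\begin{equation}
\label{eq:relative}
|c^\top(\hat F-F)c|\le2\zeta\|c\|\,\|KB^\top c\|+\zeta\|c\|^2 .
\end{equation}
Then $D_{\wt W\wt W^\top}(0.95)\le\nu(AA^\top-I)+\nu(\hat F)\le D_{\wt W\wt W^\top}(1.05)$.
\end{lem}

\begin{proof}
For $|\lambda-1|\le4\zeta$ define $F_\lambda=B(\lambda I-A^\top A)^{-1}B^\top-I$. The block $AA^\top-\lambda I$ of $\wt W\wt W^\top-\lambda I$ is invertible and has the same signature as $AA^\top-I$. Its Schur complement is
\[
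BB^\top-\lambda I-BA^\top(AA^\top-\lambda I)^{-1}AB^\top=\lambda F_\lambda .
\]
Block elimination is a congruence, so it preserves the signature~\cite{Haynsworth}. Hence
\begin{equation}
\label{eq:hayns}
D_{\wt W\wt W^\top}(\sqrt\lambda)=\nu(AA^\top-I)+\nu(F_\lambda).
\end{equation}
The right-hand side of \eqref{eq:relative} is at most $\zeta\|KB^\top c\|^2+2\zeta\|c\|^2$. Thus
\[
B(K-\zeta K^2)B^\top-(1+2\zeta)I\preceq\hat F\preceq B(K+\zeta K^2)B^\top-(1-2\zeta)I.
\]
Each eigenvalue $z$ of $I-A^\top A$ satisfies $z\le1$ and $|z|\ge0.19$. For such $z$,
\[
\frac{1-2\zeta}{z-4\zeta}-\frac{z+\zeta}{z^2}=\frac{\zeta(3z-2z^2+4\zeta)}{z^2(z-4\zeta)}\ge0,
\qquad
\frac{z-\zeta}{z^2}-\frac{1+2\zeta}{z+4\zeta}=\frac{\zeta(3z-2z^2-4\zeta)}{z^2(z+4\zeta)}\ge0,
\]
since in each combined fraction the numerator and denominator have the sign of $z$. It follows that
\[
(1+2\zeta)F_{1+4\zeta}\preceq\hat F\preceq(1-2\zeta)F_{1-4\zeta}.
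\]
So $\nu(F_{0.92})\le\nu(\hat F)\le\nu(F_{1.08})$, and \eqref{eq:hayns} gives the claim.
\end{proof}

\subsection{Analysis of the counting steps}

\begin{thm}
\label{thm:core}
There is an absolute constant $\gamma>0$ with the following property. Given five independent, identically distributed estimates of $W$ whose noise level satisfies
\begin{equation}
\label{eq:level}
\sigma^2\big(R+\sqrt{\kappa RJ}\big)\le\gamma^2\epsilon^2/\ell^2,
\end{equation}
the four steps of Sec.~\ref{sec:alg} give $D_{WW^\top}(3\epsilon/4)\le\hat D\le D_{WW^\top}(5\epsilon/4)$ with probability at least $0.98$.
\end{thm}

\begin{proof}
Dividing the $v_a$ by $\epsilon$, we may assume $\epsilon=1$.

\emph{Step 1.} Let $z_a$ and $z_a'$ be the observations in the first two estimates. Set
\[
\hat S=\frac12\sum_a\|v_a\|^2(z_a-z_a')(z_a-z_a')^\top,\qquad h=\gamma/\ell .
\]
Then $S:=\EE\hat S=\EE EE^\top$. Define the noisy subspace as the span of the eigenvectors of $\hat S$ with eigenvalue above $h$. Since $\tr\hat S\le2RJ\sigma^2$, its dimension satisfies
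\begin{equation}
\label{eq:r}
r\le2RJ\sigma^2\ell/\gamma .
\end{equation}
The summands of $\hat S$ have norm at most $2R\sigma^2\le2\gamma^2/\ell^2$, so Lemma~\ref{lem:noise}(b) applies when $\gamma$ is small. It is thus likely that the compression of $S$ to the quiet subspace has norm at most $2h$. Condition on first two estimates for which this holds. In an orthonormal basis adapted to the splitting, write $W=\binom{A_0}{B}$, where $A_0$ contains the quiet rows.

\emph{Step 2.} Apply \eqref{eq:bern} to the quiet rows of the third error matrix, with $\Delta=\max\{2h,R\sigma^2\}$ and $\Lambda=\sigma\sqrt R$. It is likely that their norm is at most $C\sqrt\gamma\le0.1$. Moving the singular values adds at most $0.1$. Hence $\wt W=\binom AB$ satisfies
\begin{equation}
\label{eq:Wtilde}
\|\wt W-W\|\le0.2 .
\end{equation}
Condition on the third estimate too. The matrix $K$ is now fixed, and $\|K\|\le6$.

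\emph{Step 3.} Let $E,E'$ be the errors of the last two estimates. Let the columns of $V$ be an orthonormal basis of the range of $KB^\top$, so that $\|V\|_F^2\le r$. Expanding \eqref{eq:Fhat} gives
\[
|c^\top(\hat F-F)c|\le\big(\|EV\|+\|E'V\|\big)\|c\|\,\|KB^\top c\|+\|EKE'^\top\|\,\|c\|^2 .
\]
By Lemma~\ref{lem:noise}(a), \eqref{eq:level} and \eqref{eq:r}, it is likely that
\[
\|EV\|^2\le C\ell^2\sigma^2(\kappa r+R)\le C\big(\ell^3\sigma^4\kappa RJ/\gamma+\gamma^2\big)\le C\gamma^2,
\]
and the same holds for $E'V$.

For the bilinear term, Markov's inequality gives $\|E'\|_F^2\le100RJ\sigma^2$ with probability at least $0.99$. By Lemma~\ref{lem:noise}(a) with the identity matrix, it is likely that $\|E'\|^2\le C\ell^2\sigma^2(\kappa J+R)$. Condition on $E'$ and apply the lemma to the fixed matrix $KE'^\top$. It is likely that
\[
\|EKE'^\top\|^2\le C\ell^2\sigma^2\big(\kappa\|E'\|_F^2+R\|E'\|^2\big)\le C\ell^4\sigma^4(\kappa RJ+R^2)\le C\gamma^4 .
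\]

\emph{Step 4.} For small $\gamma$ these bounds imply \eqref{eq:relative}. By \eqref{eq:Wtilde} and Weyl's inequality, corresponding singular values of $W$ and $\wt W$ differ by at most $0.2$. Lemma~\ref{lem:inertia} now gives the result. The failure probability is at most $0.01+6e^{-2\ell}\le0.02$.
\end{proof}

On a grid with $J=N_TN_I=\Or(m)$, condition \eqref{eq:level} holds with $n=\Or(\ell^2m\sqrt\kappa\,\epsilon^{-2})$ snapshots per point in each batch. Rounding $n$ up is harmless because $\epsilon^2\le J$. One run uses $5Jn$ snapshots. The median of $\Or(\log(\delta^{-1}))$ runs lies in the required interval with probability at least $1-\delta$. Together with \eqref{eq:grid}, this proves the nonadaptive part of Theorem~\ref{thm:upper}.

\section{Continuous time and arbitrary ensembles}
\label{app:thin}

We now prove the general part of Theorem~\ref{thm:upper}. Draw $\rho\sim\mathcal D$ and $t,t'\sim\mathcal T$ independently, and put $w=(x(\rho,t)-x(\rho,t'))/\sqrt2$. Then $\EE ww^\top=G$ and $\|w\|^2\le2m$. Replacing both terms by independent snapshots gives a \emph{reading} of $w$. Its noise has squared norm at most $R$ and covariance at most $\kappa I$.

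Draw $J_0=\lceil C\ell m\eta^{-2}\rceil$ such triples and put $\epsilon^2=J_0\eta^2$. We take $\ell=\Theta(\log(2m/\eta))$ to be an integer large enough that $\ell\ge\log(1000(m+J_0))$. By Lemma~\ref{lem:noise}(b), it is likely that
\begin{equation}
\label{eq:initial}
0.99J_0(G+\eta^2I)\preceq\sum_{j=1}^{J_0}w_jw_j^\top+\epsilon^2I\preceq1.01J_0(G+\eta^2I).
\end{equation}

We maintain a subset of $J$ triples with positive integer weights $\pi_j$. Initially all triples are present with weight $1$. In this appendix $W$ denotes the matrix with columns $\sqrt{\pi_j}\,w_j$, and $M=WW^\top+\epsilon^2I$. Taking $n\pi_j$ readings of $w_j$, each with $v_a=e_j/(n\sqrt{\pi_j})$, gives an estimate of $W$ with $\sigma^2=1/n$. It costs $2n\sum_j\pi_j$ snapshots.

Let $\beta=\gamma'/\ell^3$ for a small absolute constant $\gamma'$, and let $n_0=\lceil C\ell^2R/(\beta\epsilon^2)\rceil=\Or(\ell^4)$. While $J>4m/\beta$, perform the following round with fresh data.
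\begin{enumerate}
\item Obtain independent estimates $\hat W,\hat W'$ with $\sigma^2=1/n_0$. Let $P$ be the orthogonal projector onto the row space of $\hat W$.
\item Call column $j$ \emph{light} if $\|Pe_j\|^2\le\beta$ and $\|\hat W'(I-P)e_j\|^2\le\beta\epsilon^2$.
\item Independently for each light column, either delete it or double its weight, with equal probabilities.
\end{enumerate}

\begin{lem}
\label{lem:round}
Except with probability $(3J+2)e^{-2\ell}$, a round deletes at least $J/8$ columns and replaces $M$ by a matrix $M'$ with $\|M^{-1/2}M'M^{-1/2}-I\|\le C\sqrt{\gamma'}/\ell$.
\end{lem}

\begin{proof}
Let $E,E'$ be the two errors, and note that $P$ is independent of $E'$. By Lemma~\ref{lem:noise}(a) and the choice of $n_0$, each of the $3J$ vectors $Ee_j$, $E'e_j$ and $E'(I-P)e_j$ is likely to have squared norm at most $\beta\epsilon^2/16$. Assume that all of them do.

Since $\sum_j\|Pe_j\|^2\le m$, at most $m/\beta<J/4$ columns fail the first test. Since $\hat W(I-P)=0$,
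\[
\|\hat W'(I-P)\|_F^2=\|(E'-E)(I-P)\|_F^2\le J\beta\epsilon^2/4 .
\]
So at most $J/4$ columns fail the second test, and at least $J/2$ are light. By Hoeffding's inequality, at least $J/8$ are deleted except with probability $e^{-J/16}\le e^{-2\ell}$.

For a light column put $y_j=M^{-1/2}We_j$. Using $\|M^{-1/2}W\|\le1$ and $\|M^{-1/2}\|\le1/\epsilon$, we get
\[
\|y_j\|\le\|Pe_j\|+\epsilon^{-1}\|(\hat W'-E')(I-P)e_j\|\le3\sqrt\beta .
\]
The matrix $M^{-1/2}M'M^{-1/2}-I$ is the sum of $\pm y_jy_j^\top$ over the light columns, with independent signs. Because $\sum_jy_jy_j^\top\preceq I$, we can apply \eqref{eq:bern} with $\Lambda=\Delta=9\beta$. This gives the stated bound.
\end{proof}

Outside an event of probability at most $0.01$, Lemma~\ref{lem:round} applies in every round, and there are at most $8\ell$ rounds. For small $\gamma'$, the final $M$ then lies between $0.99$ and $1.01$ times the initial one. The total weight $\sum_j\pi_j$ is a nonnegative martingale, so it stays below $100J_0$ with probability at least $0.99$. If either the number of rounds or the total weight exceeds its limit, we stop and output $0$.

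At the end $J=\Or(m\ell^3)$. Since $\epsilon^2\ge C\ell m$, condition \eqref{eq:level} holds with $\sigma^{-2}=\Or(\ell^{5/2}\sqrt\kappa)$. We apply Theorem~\ref{thm:core} to five fresh estimates. The total number of snapshots is
\[
\Or\big(J_0(\ell^5+\ell^{5/2}\sqrt\kappa)\big)=\wt{\Or}(m\sqrt\kappa\,\eta^{-2}).
\]

Let $g_i$ and $g_i'$ be the ordered eigenvalues of $G/\eta^2$ and of the final $WW^\top/\epsilon^2$. By \eqref{eq:initial} and the preceding bounds, $0.98(g_i+1)\le g_i'+1\le1.03(g_i+1)$. Hence $g_i\le1/4$ implies $g_i'\le9/16$, and $g_i'\le25/16$ implies $g_i\le4$. Theorem~\ref{thm:core} therefore yields \eqref{eq:sandwich}, with overall probability at least $0.9$. Taking the median of $\Or(\log(\delta^{-1}))$ runs raises this to $1-\delta$. All post-processing is linear algebra on matrices of polynomial size. This completes the proof of Theorem~\ref{thm:upper}.

\section{A lower bound for adaptive Gaussian queries}
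\label{app:gauss}

From now on $d$ is large, $1\le r\le d/4$, $\ell=\log d$, and $q=\lfloor\sqrt{rd}/\ell^2\rfloor$. All asymptotic statements are uniform in $r$. We use the standard $1/2$-nets and $1/4$-nets of the unit sphere in $\RR^s$, of sizes at most $5^s$ and $9^s$~\cite{Vershynin}. The unit ball lies in twice the convex hull of a $1/2$-net. Maximizing a bilinear or quadratic form over $1/4$-nets gives its norm within a factor of $2$.

\subsection{The testing problem}

Let $U_1,U_2$ be independent Haar-random orthogonal $d\times d$ matrices. For fixed unit vectors $w,w'$ and Haar-random $O$, we have $\Pr[|w^\top Ow'|>s]\le2e^{-ds^2/2}$. By a union bound over supports and nets, we can fix $U_1,U_2$ so that all their entries are $\Or(\sqrt{\ell/d})$ and every $q\times q$ submatrix of $U_1^\top U_2$ has norm $\Or(\sqrt{q\ell/d})$. Define
\[
U=\frac1{\sqrt2}\begin{pmatrix}U_1&U_2\end{pmatrix},\qquad
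Q=2U^\top U-I=\begin{pmatrix}0&U_1^\top U_2\\U_2^\top U_1&0\end{pmatrix}.
\]

Let $\mathcal K=\{w\in\RR^{2d}:\|w\|\le1,\ \|w\|_1\le\sqrt q\}$. Split $w\in\mathcal K$ into groups of $q$ coordinates in order of decreasing magnitude. The norms of the groups sum to at most $1+\|w\|_1/\sqrt q\le2$. So $\mathcal K$ lies in twice the convex hull of the $q$-sparse unit vectors~\cite{PV}. This has two consequences. First, $\mathcal K\subset4\operatorname{conv}\mathcal N$ for a set $\mathcal N\subset\mathcal K$ of size at most $(10d)^q$. Second,
\begin{equation}
\label{eq:omega}
\omega:=\sup_{w,w'\in\mathcal K}|w^\top Qw'|\quad\text{satisfies}\quad\omega^2=\Or(q\ell/d)=\Or(1/\ell).
\end{equation}

We consider the following laws for $Y\in\RR^{r\times2d}$. Under $\PP_0$ the entries are independent standard Gaussians. For a unit vector $u\in\RR^r$, the law $\PP_u$ differs from $\PP_0$ only in that the component $Y^\top u$ has covariance $I+Q=2U^\top U$. Thus $u^\top Y$ lies in the row space of $U$. Let $\PP_1$ be the average of $\PP_u$ over uniformly random $u$.

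A \emph{query of precision $p$} chooses a column $j$ and returns $Ye_j+p^{-1/2}g$, where $g\sim\mathcal N(0,I_r)$ is fresh noise.

\begin{thm}
\label{thm:gauss}
For any adaptive algorithm making at most $q/p$ queries of precision $p$, the laws of its transcript under $\PP_0$ and $\PP_1$ have total variation distance at most $0.01+o(1)$.
\end{thm}

The proof shows that the posterior of $u$ stays spread out. For this we need the following fact.

\begin{lem}
\label{lem:sphere}
Let $u$ have density proportional to $\exp(u^\top Hu/2)$ on the unit sphere of $\RR^r$, where $H$ is symmetric and $\|H\|\le r/4$. Then $\|\EE uu^\top\|\le2/r$.
\end{lem}

\begin{proof}
Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. By symmetry $\EE uu^\top$ is diagonal. For $j\ne i$, integrate the function $u_iu_j$ by parts along the rotation field $u_i\partial_j-u_j\partial_i$. This gives $\EE[u_i^2-u_j^2]=(\lambda_i-\lambda_j)\EE[u_i^2u_j^2]$. Summing over $j$,
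\[
r\,\EE u_i^2-1=\EE\big[u_i^2(\lambda_i-u^\top Hu)\big]\le\tfrac r2\,\EE u_i^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Continuous observation.} Fix the algorithm's random seed. Replace each query by an observation of $\dd x_j=Ye_j\,\dd s+\dd\mathsf B$ for a duration $p$, where $\mathsf B$ is a Brownian motion in $\RR^r$. The increment divided by $p$ is the original answer, so it suffices to compare the laws of the observed paths.

Let $s_j$ be the time spent so far on column $j$, and let $x_j$ be its accumulated signal. Define
\[
\mu_j=\frac{x_j}{1+s_j},\qquad\theta_j=\frac{s_j}{1+s_j},\qquad\mu=(\mu_1,\dots,\mu_{2d}),\qquad\Theta=\operatorname{diag}(\theta_j).
\]
All probabilities below refer to $\PP_0$. Under this law $\mu_j$ is the posterior mean of $Ye_j$, and $\dd\mu_j=(\dd x_j-\mu_j\dd s_j)/(1+s_j)$. Hence the entries of $\mu$ are continuous martingales with zero cross-variations, and each entry of $\mu_j$ has quadratic variation $\theta_j$.

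At all times $0\preceq\Theta\preceq I$ and $\tr\Theta\le q$, so $\Theta^{1/2}$ maps the unit ball into $\mathcal K$. With $Q_\Theta=\Theta^{1/2}Q\Theta^{1/2}$, this gives
\begin{equation}
\label{eq:restricted}
\|Q_\Theta\|\le\omega,\qquad\|\Theta^{1/2}Qw\|\le\omega\quad(w\in\mathcal K).
\end{equation}

\emph{The likelihood ratio.} For $|\alpha|\le\ell^{1/4}$ we have $|\alpha|\omega\le1/2$. Define
\begin{align}
\Gamma_\alpha&=\alpha Q(I+\alpha\Theta Q)^{-1}
=\alpha Q-\alpha^2Q\Theta^{1/2}(I+\alpha Q_\Theta)^{-1}\Theta^{1/2}Q,\label{eq:Gamma}\\
L_{u,\alpha}&=\det(I+\alpha\Theta Q)^{-1/2}\exp\big(\tfrac12u^\top\mu\Gamma_\alpha\mu^\top u\big).
\end{align}
We claim that $L_{u,1}$ is the likelihood ratio of the observed path under $\PP_u$ and $\PP_0$. Given $Y$, the path has density $\exp\sum_j(x_j^\top Ye_j-s_j\|Ye_j\|^2/2)$ relative to pure noise, also when the columns are chosen adaptively. Put $S=\operatorname{diag}(s_j)$. For $y\sim\mathcal N(0,\Sigma)$ and any vector $z$,
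\[
\EE\exp\big(y^\top z-\tfrac12y^\top Sy\big)=\det(I+S\Sigma)^{-1/2}\exp\big(\tfrac12z^\top\Sigma(I+S\Sigma)^{-1}z\big).
\]
The components of $Y$ orthogonal to $u$ cancel in the ratio. For the component along $u$, take $z=(I+S)\mu^\top u$ and compare $\Sigma=I+Q$ with the identity. The claim follows from
\[
I+S\Sigma=(I+S)(I+\Theta Q),\qquad
\Sigma(I+S\Sigma)^{-1}-(I+S)^{-1}=(I+S)^{-1}\Gamma_1(I+S)^{-1}.
\]

Next, $\partial_{\theta_j}\Gamma_\alpha=-\Gamma_\alpha e_je_j^\top\Gamma_\alpha$ and $\partial_{\theta_j}\log\det(I+\alpha\Theta Q)=(\Gamma_\alpha)_{jj}$. It follows that $(\partial_{\theta_j}+\frac12\nabla^2_{\mu_j})L_{u,\alpha}=0$ for every $j$. By It\^o's formula, each $L_{u,\alpha}$ is a positive local martingale starting at $1$.

The likelihood ratio of $\PP_1$ to $\PP_0$ is $L=\EE_uL_{u,1}$, which satisfies the same equations. Therefore $\log L=\mathcal M-\frac12\langle\mathcal M\rangle$, where
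\begin{equation}
\label{eq:dM}
\dd\mathcal M=\sum_j(\Psi\mu\Gamma_1e_j)^\top\dd\mu_j,\qquad\Psi=\frac{\EE_u[L_{u,1}uu^\top]}{L}.
\end{equation}

\emph{Bounds that hold at all times.} A continuous local martingale $\mathcal X$ starting at $0$ satisfies~\cite{RY}
\begin{equation}
\label{eq:expmart}
\Pr\big[\sup|\mathcal X|\ge a\sqrt{2x},\ \langle\mathcal X\rangle_{\rm final}\le a^2\big]\le2e^{-x}.
\end{equation}
For a fixed unit $u$ and $w\in\mathcal K$, the martingale $u^\top\mu Qw$ has quadratic variation $\|\Theta^{1/2}Qw\|^2\le\omega^2$. Take a union bound over $u$ in a $1/2$-net, first with $w$ a coordinate vector and then with $w\in\mathcal N$. With probability $1-o(1)$, at all times,
\begin{equation}
\label{eq:uniform}
\max_j\|\mu Qe_j\|^2=\Or\big(\omega^2(r+\ell)\big),\qquad
\|\mu Q\Theta^{1/2}\|^2\le\sup_{w\in\mathcal K}\|\mu Qw\|^2=\Or\big(\omega^2(r+q\ell)\big)=\Or(r/\ell).
\end{equation}
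The last step uses \eqref{eq:omega} and $q^2\le rd/\ell^4$.

Now take $\alpha=\pm\ell^{1/4}$ and $u$ in a $1/4$-net. By the maximal inequality for positive supermartingales, all these $L_{u,\alpha}$ stay below $e^{8r}$, except with probability $2\cdot9^re^{-8r}<0.01$. Since $\tr Q_\Theta=0$, the inequality of arithmetic and geometric means gives $\det(I+\alpha\Theta Q)=\det(I+\alpha Q_\Theta)\le1$. By \eqref{eq:Gamma},
\[
\alpha\,u^\top\mu Q\mu^\top u\le16r+2\alpha^2\|\mu Q\Theta^{1/2}\|^2 .
\]
Using both signs of $\alpha$ and \eqref{eq:uniform}, we obtain $\|\mu Q\mu^\top\|=\Or(r\ell^{-1/4})$. Equations \eqref{eq:restricted}, \eqref{eq:Gamma} and \eqref{eq:uniform} then give, for large $d$,
\begin{align*}
\|\mu\Gamma_1\mu^\top\|&\le\|\mu Q\mu^\top\|+2\|\mu Q\Theta^{1/2}\|^2\le r/4,\\
\|\mu\Gamma_1e_j\|&\le\|\mu Qe_j\|+2\omega\|\mu Q\Theta^{1/2}\|=\Or\big(\omega\sqrt{r+\ell}\big).
\end{align*}

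\emph{Conclusion.} These bounds hold at all times with probability at least $0.99-o(1)$. On that event Lemma~\ref{lem:sphere} gives $\|\Psi\|\le2/r$. By \eqref{eq:dM} and $\tr\Theta\le q$,
\[
\langle\mathcal M\rangle_{\rm final}=\Or\Big(\frac{q\,\omega^2(r+\ell)}{r^2}\Big)=\Or\Big(\frac{q^2\ell^2}{rd}\Big)=\Or(\ell^{-2}).
\]
By \eqref{eq:expmart}, the final value of $L$ is at least $1-o(1)$ with probability at least $0.99-o(1)$. The total variation distance equals $\EE_0\max\{1-L,0\}$, so it is at most $0.01+o(1)$. \qed

\section{The lower bound for counting}
\label{app:lower}

We prove Theorem~\ref{thm:lower} by embedding the preceding problem in a Lindbladian. Implied constants may now depend on $\mathcal T$. Put
\[
d=\lfloor N/(4k)\rfloor,\qquad r=\lfloor d/(4b)\rfloor\ge1,\qquad
\chi=\operatorname{Var}_{t\sim\mathcal T}(e^{-t})>0,\qquad\tau=50\eta/\sqrt{\chi b}.
\]

\subsection{The dynamics}

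Call every $k$th site of the chain \emph{active}. Among the active sites, reserve $\lceil\log_2(2d)\rceil$ for a label, $d$ as reference qubits, and $r$ blocks of $b$ consecutive ones. A \emph{unit} is a reference qubit or a block. The initial state $\rho_j$, for $1\le j\le2d$, has label $|j\rangle$ and is maximally mixed elsewhere.

Suppose that we are given biases $\beta_{ij}\in[-1,1]$ for each unit $i$ and label $j$, with bias $0$ for unused labels. The channel $\Phi_i$ measures the label. On outcome $j$ it resets unit $i$ to $|0\cdots0\rangle$ with probability $(1+\beta_{ij})/2$, and to $|1\cdots1\rangle$ otherwise. These channels commute and are idempotent. Hence
\begin{equation}
\label{eq:lind}
\mathcal L=\sum_i(\Phi_i-\mathrm{id})\quad\text{generates}\quad
e^{t\mathcal L}=\prod_i\big(e^{-t}\,\mathrm{id}+(1-e^{-t})\Phi_i\big).
\end{equation}

The state $\rho_j(t)$ is a product over the units and the remaining qubits. Each entry of a snapshot is bounded by $3^k$ and is correlated with only $\Or(b)$ other entries. The absolute row sums of the covariance matrix are therefore $\Or(b)$, which proves (i).

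Each $P_i$ touches at most one active site. So the only expectation values that change in time are those of single-site $Z$ operators in the units, and they equal $(1-e^{-t})\beta_{ij}$. In particular, $\ker G$ is exactly the space of observables conserved for all $j$ and all $t\ge0$.

By \eqref{eq:lind}, one use of the channel on any input can be simulated as follows. Select each unit with probability $1-e^{-t}$. If any unit is selected, measure the label to obtain $j$, draw independent signs with means $(\beta_{ij})_i$, and reset the selected units accordingly. We call this draw a \emph{sign query}. Given the record of all measurement outcomes and signs, the quantum state does not depend on the biases. A protocol with $n$ uses is thus reproduced by a randomized classical algorithm, of unlimited running time, that makes at most $n$ adaptive sign queries.

\subsection{The spectral gap}

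Give the reference qubits the bias matrix $\tau\sqrt{bd}\,U$, and give the blocks the bias matrix $\tau Y$. Each block bias appears on $b$ sites, so the nonzero eigenvalues of $G$ are those of
\[
\frac{\chi b\tau^2}{2d}\,\Xi^\top\Xi,\qquad\Xi=\begin{pmatrix}\sqrt d\,U\\Y\end{pmatrix}.
\]
Complete the rows of $U$ to an orthonormal basis of $\RR^{2d}$. In this basis
\[
\Xi=\begin{pmatrix}\sqrt d\,I&0\\Y_1&Y_2\end{pmatrix}.
\]
Under $\PP_0$, both $Y_1$ and $Y_2$ are standard Gaussian $r\times d$ matrices. Under $\PP_u$, the component $u^\top Y_1$ is multiplied by $\sqrt2$ and $u^\top Y_2$ is set to zero.

A standard Gaussian matrix with $d$ columns and at most $d/4$ rows has all its singular values in $[\sqrt d/4,7\sqrt d/4]$, except with probability $2e^{-d/32}$~\cite[Corollary 5.35]{Vershynin}. So with probability $1-o(1)$ the following statements hold.
\begin{itemize}
\item The rank of $Y_2$ is $r$ under $\PP_0$ and $r-1$ under $\PP_1$.
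\item The nonzero singular values of $Y_2$ are at least $\sqrt d/4$, and $\|Y_1\|\le3\sqrt d$.
\item Every entry of $Y$ has magnitude at most $4\sqrt\ell$.
\end{itemize}
Our family consists of the Lindbladians given by such $Y$. All their biases are $\Or(\eta\sqrt\ell)$, and hence have magnitude at most $1/2$ for large $N$.

The kernel of $\Xi$ is $\{0\}\oplus\ker Y_2$. Let $z=(z_1,z_2)$ be orthogonal to it, and put $s=\|\Xi z\|$. Then $\sqrt d\|z_1\|\le s$ and
\[
\tfrac14\sqrt d\,\|z_2\|\le\|Y_2z_2\|\le s+3\sqrt d\,\|z_1\|\le4s .
\]
Thus $s\ge\sqrt d\|z\|/17$. Every nonzero eigenvalue of $G$ is therefore at least $\chi b\tau^2/578>4\eta^2$, which proves (ii). Moreover, $N_c=N_P-d-\operatorname{rank}Y_2$, so the value of $N_c$ distinguishes $\PP_0$ from $\PP_1$.

\subsection{From signs to Gaussians}

The reference biases are known, so only the block signs need to be simulated. Make a Gaussian query of precision $p=12\ell\tau^2$, multiply the answer by $\tau$, and clip each coordinate to $[-1,1]$. Then draw independent signs with these means. If the true bias is $y=\tau Y_{ij}$, the simulated sign has mean
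\[
f(y)=\EE\operatorname{clip}\big(y+g/\sqrt{12\ell}\big),\qquad g\sim\mathcal N(0,1).
\]
We have $f(0)=0$, and for $|y|\le1/2$,
\[
1\ge f'(y)=\Pr\big[|y+g/\sqrt{12\ell}|\le1\big]\ge1-2d^{-3/2}.
\]
The relative entropy between the true and simulated signs is at most their $\chi^2$ divergence, which is
\[
\frac{(y-f(y))^2}{1-f(y)^2}\le6y^2d^{-3}\le96\,\ell\tau^2d^{-3}=8pd^{-3}.
\]

Suppose that a protocol succeeds with $n\le q/p$ uses. For each $Y$ in the family, the chain rule bounds the relative entropy between the true and simulated records by $8nrpd^{-3}\le8qrd^{-3}=o(1)$. By Pinsker's inequality, the simulation identifies each of $\PP_0$ and $\PP_1$ with probability at least $2/3-o(1)$. This contradicts Theorem~\ref{thm:gauss}. Hence
\[
n>\frac qp=\Omega\Big(\frac{b\sqrt{rd}}{\eta^2\ell^3}\Big)=\Omega\Big(\frac{N\sqrt b}{\eta^2\log^3N}\Big),
\]
which proves Theorem~\ref{thm:lower}.

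\section{The lower bound for finding conservation laws}
\label{app:find}

Use the dynamics \eqref{eq:lind} with the same $d$ and $\tau$, but with $d$ labels, $d$ reference qubits and a single block of size $b$. The reference biases are $\tau\sqrt{bd}\,U_1$. The block biases are $\tau y^\top$, where $y\in\{\pm1\}^d$ is unknown. Property (i) holds as before. The nonzero eigenvalues of $G$ are those of $\chi b\tau^2(I+yy^\top/d)$. So (ii) holds, and $N_c=N_P-d$ for every $y$.

Let $e\in\RR^{N_P}$ be the unit coefficient vector of the block magnetization. The range of $G$ lies in the $(d+1)$-dimensional space spanned by the reference $Z$ operators and $e$. Within this space, $\ker G$ is spanned by the unit vector $(-U_1y/\sqrt d,\,1)/\sqrt2$. The projector $\Pi_0$ onto $\ker G$ therefore satisfies
\[
\Pi_0e=\tfrac12\big(-U_1y/\sqrt d,\ 1\big).
\]
An estimate of $\Pi_0$ with error at most $1/8$ gives a vector $\hat y$ with $\|\hat y-y\|\le\sqrt d/4$. At most $d/16$ of its signs are wrong. A protocol with success probability $2/3$ thus makes at most $\frac23\cdot\frac d{16}+\frac d3=\frac{3d}8$ sign errors in expectation.

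We bound this expectation from below by Assouad's method. Let $y$ be uniform, and let $n_j$ be the number of sign queries to column $j$. The relative entropy between the records for $y$ and for $y$ with its $j$th sign flipped is at most
\[
\tau\log\frac{1+\tau}{1-\tau}\;\EE[n_j\mid y]\le3\tau^2\,\EE[n_j\mid y].
\]
By the inequalities of Pinsker and Jensen, the $j$th sign is wrong with probability at least $\frac12\big(1-\sqrt{3\tau^2\EE n_j/2}\big)$. Sum over $j$, and use $\sum_jn_j\le n$ with the Cauchy--Schwarz inequality. This gives
\[
\frac{3d}8\ge\frac d2-\frac12\sqrt{\frac{3\tau^2nd}2}.
\]
Hence $n\ge d/(24\tau^2)=\Omega(Nb\,\eta^{-2})$, which proves Theorem~\ref{thm:find}.

\end{document}
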